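# Smooth or Thin: Structure of Optimal Shallow ReLU Networks under Weight Decay

Claude

*Autonomous unpublished manuscript*

## Abstract

At infinite width, training a shallow ReLU network with weight decay is a convex problem over signed measures. On a finite data set its solution is finitely supported. For the population risk, nothing in the problem visibly restricts the geometry of the solution. We study this geometry for Gaussian inputs in $\mathbb R^{d+1}$ and arbitrary smooth targets, with no Sobolev or entropic penalty.

For $d\le3$, we prove that the optimal measure is a sum of atoms, measures on rectifiable curves and surfaces, and a $C^\infty$ density on an open set. It has no fractal part. The same holds in every input dimension for homogeneous targets that depend on at most four linear features. For general $d$, the measure splits into a $C^\infty$ density and a part of dimension strictly less than $d$. Non-integer dimensions are excluded outside $[3,5]\cup[7,9]\cup[11,13]\cup\cdots$. The proofs treat the optimality conditions as an obstacle problem of order $d+3$, and use a conformal identity in place of the maximum principle.

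## 1 Introduction

A wide shallow network is described by the distribution of its hidden units, and a basic question is what the optimal distribution looks like. The known answers depend on the formulation. With weight decay and finitely many data points, it has finitely many atoms [de Dios and Bruna, 2020; Del Grande et al., 2026]. With an entropic penalty, it is a Gibbs density [Mei et al., 2018]. Benko et al. [2026] add a Dirichlet energy in parameter space to the population risk and obtain an almost $C^3$ density. They ask how regular optimal distributions are, and suggest that wide networks favor smooth structures of low dimension in parameter space.

In each of these results, the structure comes from the finite sample or from a smoothing term. We consider the population risk with weight decay alone:

$$
\mathbb E\Big(f(x)-v\cdot x-\sum_{i=1}^N a_i(w_i\cdot x)_+\Big)^2+\lambda\sum_{i=1}^N\big(a_i^2+|w_i|^2\big).\tag{1}
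$$

Here $x$ is Gaussian and $v\cdot x$ is an unpenalized skip connection. As $N\to\infty$, the penalty becomes the total variation of a measure [Bach, 2017; Ongie et al., 2020]. Total variation charges the same for an atom, a Cantor measure and a smooth density of equal mass. Nevertheless, the minimizer has a rigid structure.

**Integer dimensions.** In every input dimension, the part of the minimizer of dimension less than three consists of atoms, rectifiable curves and rectifiable surfaces. Further dimension gaps recur with period four.

**Smoothness without a smoothing penalty.** The part of full dimension is a $C^\infty$ density on an open set. As $\lambda\to0$, the mass of all other parts tends to zero.

**The mechanism.** Optimality provides a function $w\ge0$ that vanishes on the support of the minimizer and is, up to smooth terms, its potential for a kernel like $|y-z|^3$. Mass of dimension $a$ near a point contributes a term of size $r^{3+a}$ to the averages of $w$ at scale $r$. The sign of this term changes at every odd integer $a$. Normally the Taylor polynomial of $w$ hides it. At almost every point of the support, however, we find a submanifold on which that polynomial vanishes. A negative sign then contradicts $w\ge0$.

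**Contributions.**

- **A structure theorem** for every smooth target and every $\lambda>0$, without genericity or nondegeneracy assumptions (Theorem 2).
- **Rectifiability of the whole minimizer** for up to four inputs or four relevant features, and the sharp bound $d-1$ on the dimension of the singular part when $d\equiv2,3\pmod4$ (Corollary 3).
- **Occurrence of every integer dimension**, including smooth densities and arbitrary closed submanifolds (Propositions 4 and 5).

**Limitations.** For $d\ge4$ we neither exclude nor construct fractal parts with dimension in the intervals $[4j-1,4j+1]$, $j\ge1$. The lower-dimensional pieces are shown to be rectifiable, not smooth. The results concern global minimizers of networks without biases, and say nothing about training dynamics. Section 3 shows that they fail in the bounded-domain setting with biases.

**Summary.** The closest mathematical work concerns obstacle problems and interaction energies. Frehse [1971], Caffarelli and Friedman [1979] and Aleksanyan [2019] study the regularity of solutions and free boundaries in higher-order obstacle problems. Balagué et al. [2013] bound the dimension of minimizers of interaction energies by testing the potential at its minima. Our density estimate is a higher-order relative of that test. Carrillo et al. [2016] obtain regular densities from obstacle problems of order at most two, and Carrillo and Shu [2023] show that specially designed interactions have fractal equilibria. We know of no earlier rectifiability theorem for the measure in a higher-order obstacle problem, or for the population minimizer of (1).

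## 2 Variational formulation

### 2.1 Weight decay as an obstacle problem

Let $d\ge1$, $\lambda>0$, and let the input be a centered Gaussian vector in $\mathbb R^{d+1}$ with invertible covariance $\Sigma$. After a linear change of variables, $x$ is standard Gaussian. Optimizing the scale of each neuron in (1) then shows that $c(\theta\cdot x)_+$, with $|\theta|=1$, costs $2|c|\,b(\theta)$, where

$$b(\theta)=\lambda|\Sigma^{-1/2}\theta|.$$

Since $t_+=(|t|+t)/2$, the odd part of the network is absorbed by the skip connection. Even and odd functions are orthogonal, so we may assume that $f$ is even.

The parameter space is therefore $M=\mathbb S^d/\{\pm1\}$. The infinite-width objective on finite signed measures is

$$
\mathscr F(m)=\mathbb E\big(f(x)-Tm(x)\big)^2+2\int_M b\,d|m|,\qquad Tm(x)=\frac12\int_M|\theta\cdot x|\,dm(\theta).\tag{2}
$$

Set $Q(\theta)=\frac12\mathbb E[f(x)|\theta\cdot x|]$ and $Km(\theta)=\frac12\mathbb E[Tm(x)|\theta\cdot x|]$.

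**Proposition 1.** *For every square-integrable $f$, the functional $\mathscr F$ has a unique minimizer $m^*$. It is characterized by the following conditions on $V=Q-Km^*$:*

$$
|V|\le b\ \text{ on }M,\qquad V=\pm b\ \text{ on }\operatorname{supp}(m^*)^\pm.\tag{3}
$$

*The atomic measures associated with global minimizers of (1) converge weakly to $m^*$ as $N\to\infty$.*

We call $f$ a *smooth target* if $Q\in C^\infty(M)$. This holds whenever $f$ is smooth away from the origin and each $|x|^{|\alpha|}\partial^\alpha f$ is bounded by a polynomial, because rotating $\theta$ amounts to rotating $f$.

### 2.2 Structure of the optimal measure

A measure is *$k$-rectifiable* if it is absolutely continuous with respect to $\mathcal H^k$ and is carried by countably many Lipschitz images of subsets of $\mathbb R^k$. For $k=0$ this means purely atomic. The lower local dimension of $m^*$ is

$$\dim(\theta)=\liminf_{r\to0}\frac{\log|m^*|(B_r(\theta))}{\log r}.$$

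**Theorem 2.** *Let $f$ be a smooth target. There are an open set $U\subset M$, a number $\varepsilon>0$ and a decomposition into mutually singular measures*

$$m^*=u^*\mathbf 1_U\,d\theta+\sum_{k=0}^{d-1}m_k+m_{\rm exc}$$

*with the following properties.*

1. *The density $u^*$ belongs to $C^\infty(U)$, and $\dim(\theta)\le d-\varepsilon$ for $|m^*|$-a.e. $\theta\notin U$.*
2. *Each $m_k$ is $k$-rectifiable.*
3. *The measure $m_{\rm exc}$ is carried by points outside $U$ at which $\dim(\theta)\in\bigcup_{j\ge1}[4j-1,4j+1]$.*

*In particular, $m_{\rm exc}=0$ if $d\le3$.*

**Corollary 3.**

1. *If $f$ is a smooth target and $d\equiv2$ or $3\pmod4$, the singular part of $m^*$ is carried by a set of Hausdorff dimension at most $d-1$.*
2. *Let $d$ be arbitrary and $\Sigma=I$. Suppose that $f(x)=f_0(x')$, where $x'$ is the projection of $x$ onto a subspace of dimension $r\in\{2,3,4\}$, and $f_0$ is positively $1$-homogeneous and smooth away from $0$. Then $m^*$ is supported on the directions of that subspace. There it is the sum of a $C^\infty$ density on a relatively open set and $k$-rectifiable measures with $k\le r-2$.*

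For a smooth target, the unpenalized risk is minimized by the smooth density $u=K^{-1}Q$ (see Appendix A.1). Weak weight decay preserves smoothness wherever $u\ne0$.

**Proposition 4.** *Let $f$ be a smooth target. As $\lambda\to0$, the measure $m^*$ converges to $u\,d\theta$ in total variation. Every compact subset of $\{u\ne0\}$ is eventually contained in $U$, and on it $u^*\to u$ with all derivatives.*

Apart from their regularity, the lower-dimensional pieces can have any shape.

**Proposition 5.** *Let $\Gamma_1,\dots,\Gamma_p\subset M$ be disjoint compact connected smooth submanifolds without boundary, of any dimensions less than $d$. Let $m$ be the sum of smooth nonvanishing densities on them. For every $\lambda>0$ there is a smooth target for which $m^*=m$.*

## 3 Examples

Two examples show the role of the hypotheses.

**Example 1: Rough targets.** Let $m\ge0$ be any finite measure, and put $f=T(m+K^{-1}b)$. This target is Lipschitz, and $Q-Km=b$. By (3), $m$ is its minimizer. Thus Lipschitz targets impose no structure at all.

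**Example 2: Biases on a ball.** Let the inputs be uniform on the unit ball of $\mathbb R^d$, $d\ge2$. Use neurons $(\omega\cdot x-t)_+$ with $|\omega|=1$, a free affine term, and the penalty $2\lambda\|m\|_{\rm TV}$. Normalize the risk as a Lebesgue integral.

Choose an even $\psi\in C_c^\infty(-1,1)$ with $0\le\psi\le\lambda$ and $\psi=\lambda$ on $[-\frac12,\frac12]$. It is the Radon transform of a smooth radial function $\phi$ compactly supported in the ball [Helgason, 1999]. Let
$$m=\nu(d\omega)\otimes\eta(t)\,dt,$$
where $\nu\ge0$ is any finite measure and $0\le\eta\in C_c^\infty(-\frac12,\frac12)$.

The output $f_m$ of this network is smooth, and so is the target $f=f_m+\Delta\phi$. The residual $\Delta\phi$ is orthogonal to affine functions, and its integral against $(\omega\cdot x-t)_+$ equals $\psi(t)$. The analogue of (3) holds, so $m$ is a minimizer. Every dimension in $[1,d]$ arises in this way. Theorem 2 therefore depends on the input distribution as well as on the activation.

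## 4 Conclusion

For Gaussian inputs, weight decay alone makes the full-dimensional part of the optimal parameter measure smooth and its low-dimensional part rectifiable. For $d\le3$ these two parts account for the whole measure. The first case left open is $d=4$: can a smooth target have a minimizer of dimension strictly between three and four?

## References

- G. Aleksanyan. Regularity of the free boundary in the biharmonic obstacle problem. *Calc. Var. PDE* 58, 2019.
- F. Bach. Breaking the curse of dimensionality with convex neural networks. *JMLR* 18, 2017.
- D. Balagué, J. A. Carrillo, T. Laurent, G. Raoul. Dimensionality of local minimizers of the interaction energy. *Arch. Ration. Mech. Anal.* 209, 2013.
- M. Benko, P. Bousquet, I. Chlebicka, B. Miasojedow. Born discrete, made smooth: variational formulation of shallow neural networks. arXiv:2607.02003, 2026.
- F. Bernis. Compactness of the support for some nonlinear elliptic problems of arbitrary order in dimension $N$. *Comm. PDE* 9, 1984.
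- L. Caffarelli, A. Friedman. The obstacle problem for the biharmonic operator. *Ann. Scuola Norm. Sup. Pisa* 6, 1979.
- J. A. Carrillo, M. G. Delgadino, A. Mellet. Regularity of local minimizers of the interaction energy via obstacle problems. *Comm. Math. Phys.* 343, 2016.
- J. A. Carrillo, R. Shu. From radial symmetry to fractal behavior of aggregation equilibria for repulsive–attractive potentials. *Calc. Var. PDE* 62, 2023.
- Y. Cho, L. Saul. Kernel methods for deep learning. *NeurIPS*, 2009.
- J. de Dios, J. Bruna. On sparsity in overparametrised shallow ReLU networks. arXiv:2006.10225, 2020.
- L. Del Grande, C. Brune, M. Carioni. A dual certificate approach to sparsity in infinite-width shallow neural networks. arXiv:2603.17785, 2026.
- J. Frehse. Zum Differenzierbarkeitsproblem bei Variationsungleichungen höherer Ordnung. *Abh. Math. Sem. Univ. Hamburg* 36, 1971.
- S. Helgason. *The Radon Transform*. Birkhäuser, 1999.
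- M. Hochman, P. Shmerkin. Local entropy averages and projections of fractal measures. *Ann. of Math.* 175, 2012.
- E. Lieb. Sharp constants in the Hardy–Littlewood–Sobolev and related inequalities. *Ann. of Math.* 118, 1983.
- P. Mattila. *Geometry of Sets and Measures in Euclidean Spaces*. Cambridge University Press, 1995.
- S. Mei, A. Montanari, P.-M. Nguyen. A mean field view of the landscape of two-layer neural networks. *PNAS* 115, 2018.
- A. P. Morse. The behavior of a function on its critical set. *Ann. of Math.* 40, 1939.
- G. Ongie, R. Willett, D. Soudry, N. Srebro. A function space view of bounded norm infinite width ReLU nets: the multivariate case. *ICLR*, 2020.
- M. Shubin. *Pseudodifferential Operators and Spectral Theory*. Springer, 2001.
- H. Whitney. Analytic extensions of differentiable functions defined in closed sets. *Trans. AMS* 36, 1934.

## A Technical appendices

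Throughout, $s=(d+3)/2$. Positive constants $c,C$ may change from line to line.

### A.1 Proof of Proposition 1 and reduction to a local problem

The map $T$ is the cosine transform. It is injective on $M$, since its multipliers on even spherical harmonics are nonzero [Bach, 2017, Appendix D]. It also takes bounded weakly convergent sequences of measures to sequences converging in $L^2$.

The direct method and strict convexity now give existence and uniqueness, and (3) is the condition $0\in\partial\mathscr F(m^*)$. Every measure is a weak limit of finitely supported measures with converging penalties. The finite-width minima therefore converge to $\min\mathscr F$, and uniqueness gives convergence of the minimizers. ∎

**The kernel.** If $t$ is the distance between $\theta$ and $\vartheta$ in $M$, the kernel of $K$ is [Cho and Saul, 2009]

$$\tfrac14\mathbb E\,|\theta\cdot x||\vartheta\cdot x|=\tfrac14\cos t+\tfrac1{2\pi}(\sin t-t\cos t).$$

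It is smooth off the diagonal. Near the diagonal, $t^2$ is smooth, and $\sin t-t\cos t$ is $t^3$ times a smooth positive function of $t^2$. In any small chart the kernel is thus a smooth function plus

$$\kappa(y,z)=\big(G(y,z)(y-z)\cdot(y-z)\big)^{3/2},$$

with $G$ smooth and positive definite. This form is preserved by smooth changes of coordinates.

Away from the origin, the Fourier transform of $|h|^3$ is a positive multiple of $|\xi|^{-2s}$. Hence $K$ is an elliptic pseudodifferential operator of order $-2s$. It is positive and injective, so $L=K^{-1}$ is an elliptic pseudodifferential operator of order $2s$ [Shubin, 2001, §8], and

$$\langle Lv,v\rangle\ge c\|v\|_{H^s}^2.$$

Put $w=b-V\in H^s(M)$. Then (3) gives

$$w\ge0,\qquad w\,m^*\le0,\qquad Lw=m^*-L(Q-b).\tag{A.1}$$

**The local problem.** The positive and negative parts of $m^*$ have disjoint supports, and replacing $f$ by $-f$ exchanges them. It suffices to work near a point of the positive part. Let $\mu\ge0$ be the restriction of $m^*$ to a chart of diameter less than one. On a smaller ball $O$,

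$$w=S+\int\kappa(\cdot,z)\,d\mu(z)\ge0,\qquad w=0\ \text{ on }Z:=O\cap\operatorname{supp}\mu,\tag{A.2}$$

with $S\in C^\infty(\overline O)$. Until Appendix A.6, the letters $x,y,z$ denote points of this chart.

Write $\kappa_x(h)=(G(x,x)h\cdot h)^{3/2}$. Direct differentiation gives

$$
\begin{aligned}
|\partial_y^\alpha\kappa(y,z)|&\le C|y-z|^{3-|\alpha|},\\
|\partial_y^\alpha(\kappa(y,z)-\kappa_x(y-z))|&\le C(|y-x|+|z-x|)\,|y-z|^{3-|\alpha|}.
\end{aligned}\tag{A.3}
$$

In particular, $w\in C^{2,1}$.

Let $P_n$ denote the Taylor polynomial of degree $n\ge3$ at $x$, in the variable $y$. Treating $|y-x|\le|z-x|/2$ and its complement separately, we obtain

$$|\kappa(y,z)-P_n\kappa(y,z)|\le C\frac{|y-x|^n}{|z-x|^{n-3}}\min\Big(1,\frac{|y-x|}{|z-x|}\Big).\tag{A.4}$$

Define
$$I_a(x)=\int|z-x|^{-a}\,d\mu(z).$$
If $\mu(\{x\})=0$ and $I_{n-3}(x)<\infty$, dominated convergence gives $w(y)=P_nw(y)+o(|y-x|^n)$. Here $P_nw$ is computed by differentiating (A.2) under the integral.

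We also use two elementary implications:

$$I_a(x)<\infty\ \Rightarrow\ \dim(x)\ge a,\qquad I_a(x)=\infty\ \Rightarrow\ \dim(x)\le a.\tag{A.5}$$

### A.2 Atoms and curves

**Lemma A.1.** *The restriction of $\mu$ to $Z\cap\{I_1=\infty\}$ is the sum of an atomic measure and a $1$-rectifiable measure.*

*Proof.* Let $x,y\in Z$ be distinct, with $\mu(\{x\})=0$. Write $y=x+\ell e$ with $|e|=1$.

**Step 1: a two-point inequality.** Both points minimize $w$, so $\nabla w(x)=\nabla w(y)=0$. Since $w\in C^{2,1}$, it follows that $|D^2w(x)e|\le C\ell$. Thus $e$ lies within distance $C_x\ell$ of $\ker D^2w(x)$, where $C_x$ depends on the least positive eigenvalue of $D^2w(x)$, if there is one.

The cubic term of $P_3w$ vanishes on this kernel, because $w\ge0$. Therefore

$$|\partial_e^3w(x)|\le C_x\ell.\tag{A.6}$$

For a function $F$, put $\phi(t)=F(x+te)$ and

$$\mathcal A F=-\phi'''(0)+\frac6{\ell^2}\big(\phi'(0)+\phi'(\ell)\big)-\frac{12}{\ell^3}\big(\phi(\ell)-\phi(0)\big).$$

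If $\phi$ is smooth, integration by parts gives

$$\mathcal AF=\int_0^\ell p(t/\ell)\,\phi''''(t)\,dt,\qquad p(\tau)=1-3\tau^2+2\tau^3\ge0.$$

Hence $|\mathcal AS|\le C\ell$. Also $\mathcal Aw=-\partial_e^3w(x)$.

Let $\delta=\delta(z)$ be the distance from $z$ to the line $x+\mathbb Re$. We have

$$\frac{d^4}{dt^4}(t^2+\delta^2)^{3/2}=\frac{9\delta^4}{(t^2+\delta^2)^{5/2}}.$$

Freeze $G$ at each point of the segment, and use (A.3) and the equivalence of norms. For $\delta>0$ this yields

$$\mathcal A\kappa(\cdot,z)+C\ell\ge c\int_0^\ell p(t/\ell)\frac{\delta^4}{|x+te-z|^5}\,dt.\tag{A.7}$$

Consider the truncated cone
$$\mathcal C(x,y)=\{z\ne x:\ \delta(z)\le(z-x)\cdot e\le\ell/2\}.$$
On it, the right side of (A.7) is at least a positive constant, as one sees by integrating over the interval of length $\delta$ ending at $(z-x)\cdot e$.

The left side is continuous in $z\ne x$. Its nonnegativity and its lower bound on the cone therefore extend to $\delta=0$. For $d=1$, obtain these kernel bounds by regarding $\mathbb R$ as a line in $\mathbb R^2$ and replacing $G$ by $\operatorname{diag}(G,1)$.

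Integrating against $\mu$ and using (A.6), we get

$$\mu(\mathcal C(x,y))+\int_{\{\delta>0\}}\int_0^\ell p(t/\ell)\frac{\delta(z)^4}{|x+te-z|^5}\,dt\,d\mu(z)\le C_x\ell.\tag{A.8}$$

**Step 2: tangent directions.** Suppose that $y\to x$ in $Z$ with $e\to e_0$. Divide (A.8) by $\ell$ and apply Fatou's lemma:

$$\int\frac{\operatorname{dist}(z-x,\mathbb Re_0)^4}{|z-x|^5}\,d\mu(z)<\infty.$$

If this holds for two nonparallel directions, then $I_1(x)<\infty$. So at each non-atom with $I_1(x)=\infty$, the tangent cone of $Z$ is contained in a line.

Sort these points by an approximate tangent direction, by a radius within which that direction controls all chords, and by the size of $C_x$. After subdividing into sets of small diameter, we obtain countably many Borel sets $E$. On each, $C_x$ is bounded and all chords make an angle at most $\pi/16$ with a fixed line. Projection onto that line is bi-Lipschitz on $E$.

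**Step 3: absolute continuity.** If $x,y\in E$, every point of $E$ whose projection lies strictly between theirs belongs to $\mathcal C(x,y)\cup\mathcal C(y,x)$. By (A.8), these points have total mass at most $C|x-y|$. Since $\mu|_E$ has no atoms, its projection is bounded by a multiple of Lebesgue measure. Thus $\mu|_E$ is $1$-rectifiable. ∎

### A.3 Submanifolds on which the potential is flat

The next lemma is a variant of the decomposition of zero sets in Morse [1939]. We need the following consequence of the extension theorem of Whitney [1934]. If a function has Taylor expansions of order $n$ at the points of a compact set, with remainder $o(r^n)$ uniformly, then some $C^n$ function has the same expansions there. Indeed, Whitney's compatibility conditions follow by comparing the expansions at $x$ and $x'$ on a ball of radius $|x-x'|$.

**Lemma A.2.** *Let $v\in C^n(\mathbb R^d)$ vanish on a compact set $E$. Then $E$ is a countable union of compact sets $E_i$ such that:*

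1. *$E_i$ lies in a $C^1$ submanifold of some dimension $k_i$;*
2. *for each $x\in E_i$ there is a polynomial map $\gamma:\mathbb R^{k_i}\to\mathbb R^d$ with $\gamma(0)=x$, $D\gamma(0)$ injective and $v(\gamma(y))=o(|y|^n)$.*

*Proof.* We use induction on $d$, the case $d=0$ being trivial. On the part of $E$ where all derivatives of order at most $n$ vanish, take $k_i=d$.

For $1\le j\le n$, let $E^j$ be the part of $E$ where the first nonzero derivative has order $j$. It is $\sigma$-compact. Near a point of $E^j$, choose $|\alpha|=j-1$ with $\nabla\partial^\alpha v\ne0$. After a rotation, $\{\partial^\alpha v=0\}$ is locally the graph of a function $h\in C^{n-j+1}$, and this graph contains $E^j$ locally. It suffices to treat a compact subset $E'\subset E^j$ of one such graph.

For $x=(x',h(x'))\in E'$, let $h_x$ be the Taylor polynomial of $h$ at $x'$ of degree $n-j+1$. Since $|\nabla v(y)|\le C|y-x|^{j-1}$,

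$$\tilde v(y'):=v(y',h(y'))=v(y',h_x(y'))+o(|y'-x'|^n),\tag{A.9}$$

uniformly in $x\in E'$. The functions $v(y',h_x(y'))$ have equicontinuous derivatives up to order $n$. So $\tilde v$ has uniform Taylor expansions of order $n$ on the projection of $E'$, where it vanishes.

Replace $\tilde v$ by a Whitney extension and apply the induction hypothesis. Lift the resulting submanifolds by the graph of $h$. Lift each polynomial map $\tilde\gamma$ to $(\tilde\gamma,h_x\circ\tilde\gamma)$. Property 2 follows from (A.9). ∎

### A.4 The density estimate

In this subsection, $q\in\{1,5,9,\dots\}$ and $n=q+3$.

**Lemma A.3.** *Let $x\in Z$ satisfy $I_q(x)<\infty$. Suppose that $w(\gamma(y))=o(|y|^n)$ for a germ of smooth immersion $\gamma:(\mathbb R^k,0)\to(\mathbb R^d,x)$.*

1. *If $k=q+1$ or $k=q+2$, then $\liminf_{r\to0}r^{-k}\mu(B_r(x))<\infty$.*
2. *If $k\ge q+3$, then $I_{q+2}(x)<\infty$.*

*Proof.* Restricting $\gamma$, we may assume $k\le q+3$. Localize and change coordinates so that $x=0$, the image of $\gamma$ is a neighborhood of $0$ in a linear subspace $\Pi$, and $G(0,0)=I$. Then (A.2) holds on a ball $B_{r_0}$ with $r_0<1$, and $P_nw=0$ on $\Pi$.

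**Step 1: a conformal identity.** Define probability densities on $\Pi$ by

$$\varphi_t(y)=c_k\,t^{k+3}(t^2+|y|^2)^{-k-3/2}.$$

They have finite moments of order $n$, because $k>q$. They satisfy

$$\int_\Pi|y-z|^3\varphi_t(y)\,dy=(|z|^2+t^2)^{3/2}\qquad(z\in\Pi).\tag{A.10}$$

This is the stereographic identity familiar from Lieb [1983]. To verify it, scale to $t=1$. Under stereographic projection, the squared chordal distance on $\mathbb S^k$ is $4|y-z|^2/((1+|y|^2)(1+|z|^2))$, and the area element is $2^k(1+|y|^2)^{-k}dy$. The integral over the sphere of the cubed distance to a point does not depend on that point. This gives (A.10) up to a constant, and letting $|z|\to\infty$ shows that the constant is one.

**Step 2: the sign of the remainder.** For $z\in\mathbb R^d\setminus\{0\}$, put $F_z(y)=|y-z|^3$ and

$$\Psi_t(z)=\int_\Pi(P_nF_z-F_z)\,\varphi_t\,dy.$$

We claim that

$$\Psi_t(z)\ge c\,\frac{t^{n+2}}{|z|^q(t+|z|)^2}.\tag{A.11}$$

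First let $z\in\Pi$. The integral $\int P_nF_z\,\varphi_t$ is a polynomial in $t$ of degree at most $n$. By (A.4) and dominated convergence, it differs from (A.10) by $o(t^n)$. It is therefore the Taylor polynomial in $t$ of $(|z|^2+t^2)^{3/2}$.

The integer $n/2+1$ is odd and at least three. So the derivative of this order of $\tau\mapsto(|z|^2+\tau)^{3/2}$ is negative. Taylor's formula gives

$$\Psi_t(z)=c\int_0^{t^2}\frac{(t^2-\tau)^{n/2}}{(|z|^2+\tau)^{(q+2)/2}}\,d\tau,\qquad c>0.$$

Restricting the integral to $\tau\le\frac12\min(t^2,|z|^2)$ proves (A.11) for $z\in\Pi$.

Now let $z$ have projection $\bar z$ on $\Pi$ and distance $\delta>0$ from it. By (A.10),

$$F_z=\int_\Pi F_{z'}\,\varphi_\delta(z'-\bar z)\,dz'\quad\text{on }\Pi.$$

The function $|z'|^{-q}$ is locally integrable on $\Pi$. Hence (A.4) allows us to take Taylor polynomials under this integral and to apply Fubini's theorem:

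$$\Psi_t(z)=\int_\Pi\Psi_t(z')\,\varphi_\delta(z'-\bar z)\,dz'.$$

A fixed proportion of the weight lies in $\{|z'-\bar z|\le\delta\}$, where $|z'|\le2|z|$. This proves (A.11) in general.

**Step 3: testing $w\ge0$.** Let $\nu=|z|^{-q}\mu$, which is a finite measure. Put

$$J(t)=\int\frac{d\nu(z)}{(t+|z|)^2},\qquad A(t)=t^{k-q-2}\int_0^1(t+r)^{q+1-k}\,dr.$$

For $0<t<1/2$, the function $A(t)$ is comparable to $1/t$, $\log(1/t)$ and $1$ when $k=q+1$, $q+2$ and $q+3$, respectively. For nondecreasing $\Phi\ge0$, polar coordinates give

$$\int_{\Pi\cap B_{r_0}}\Phi(|y|)\,\varphi_t(y)\,dy\le Ct^{k+3}\int_0^1(t+r)^{-k-4}\,\Phi(t+r)\,dr.\tag{A.12}$$

Since $P_nw=0$ on $\Pi$,

$$0\le\int_{\Pi\cap B_{r_0}}(w-P_nw)\,\varphi_t\,dy.$$

Insert (A.2) and write $\kappa(y,z)=F_z(y)+\kappa_1(y,z)$. Only even parts in $y$ contribute. There are three terms.

- The even part of $S-P_nS$ is $O(|y|^{n+2})$. By (A.12), it contributes at most $Ct^{n+2}A(t)$.
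- The functions $F_z$ contribute $-\int\Psi_t\,d\mu$, up to the integral over $\Pi\setminus B_{r_0}$. Since $|F_z-P_nF_z|\le C|y|^n|z|^{-q}$, that integral is at most $Ct^{k+3}I_q(0)\le Ct^{n+2}A(t)$ in absolute value.
- By (A.3), the even part of $\kappa_1-P_n\kappa_1$ is bounded by $C|y|^{n+2}|z|^{-q-1}$ if $|y|\le|z|/2$, and by $C|y|^n|z|^{1-q}$ otherwise. In both cases it is bounded by $C|y|^{n+2}|z|^{1-q}(|y|+|z|)^{-2}$, which is nondecreasing in $|y|$.

Apply (A.11) and (A.12), and divide by $t^{n+2}$:

$$J(t)\le CA(t)+Ct^{k-q-2}\int_0^1(t+r)^{q+1-k}\int\frac{|z|\,d\nu(z)}{(t+r+|z|)^2}\,dr.\tag{A.13}$$

**Step 4: absorption.** We show that $J(t)\le CA(t)$. If $k=q+1$, integrate first in $r$. The last term of (A.13) is then at most $C\nu(\mathbb R^d)/t$, as required.

In the other two cases, (A.13) and the Cauchy–Schwarz inequality give

$$J(t)\le CA(t)\Big(1+\int\frac{d\nu}{t+|z|}\Big)\le CA(t)\big(1+J(t)^{1/2}\big).$$

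Thus $J(t)\le C\log^2(1/t)$. Consequently $\int|z|^{-1}d\nu=\int_0^\infty J(t)\,dt<\infty$. The first inequality in the display now gives $J(t)\le CA(t)$.

Finally,

$$J(t)\ge\int\frac{d\mu}{(t+|z|)^{q+2}}=(q+2)\int_0^\infty\frac{\mu(B_r)}{(t+r)^{q+3}}\,dr.$$

If $k\le q+2$ and $r^{-k}\mu(B_r)\to\infty$, this forces $J(t)/A(t)\to\infty$, a contradiction. If $k=q+3$, monotone convergence gives $I_{q+2}(0)=J(0+)<\infty$. ∎

**Proposition A.4.** *The restriction of $\mu$ to $Z\cap\{I_q<\infty,\ I_{q+2}=\infty\}$ is the sum of a $(q+1)$-rectifiable and a $(q+2)$-rectifiable measure.*

*Proof.* By (A.4) and Egorov's theorem, this set is covered, up to a null set, by compact subsets on which $w$ has uniform Taylor expansions of order $n$. Apply Whitney's theorem and Lemma A.2 to each of them. Consider a resulting nonempty piece $E_i$, of dimension $k_i$.

If $k_i\le q$, then $\mathcal H^q(E_i)<\infty$, while $\mu(B_r(x))=o(r^q)$ at every $x\in E_i$. The density comparison theorem gives $\mu(E_i)=0$ [Mattila, 1995, Theorem 6.9].

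The case $k_i\ge q+3$ is excluded by Lemma A.3.

If $k_i\in\{q+1,q+2\}$, then $\mu|_{E_i}$ lies on a $C^1$ manifold of dimension $k_i$. By Lemma A.3, it has finite lower $k_i$-density everywhere on $E_i$. The differentiation theorem, applied in charts, shows that it is absolutely continuous on that manifold [Mattila, 1995, Theorem 2.12]. ∎

### A.5 The smooth part

Let $U$ be the open set of points near which $m^*$ has a smooth nonvanishing density. If $w=0$ on an open set, then $m^*$ is smooth there, by (A.1) and the pseudolocality of $L$. We therefore look for balls on which $w$ vanishes.

In a chart, multiply $w$ by a fixed cutoff equal to one on $O$. Equation (A.1) becomes

$$\ell(y,D)w=m^*-g\quad\text{in }O,$$

where $\ell$ is an elliptic symbol of order $2s$ and $g$ is smooth. For $x$ in a compact subset of $O$ and small $r$, let $\mathcal L=\mathcal L_{x,r}$ be the operator with symbol $r^{2s}\ell(x+ry,\xi/r)$.

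Away from $\xi=0$, these symbols satisfy uniform symbol estimates of order $2s$, and they are uniformly elliptic for large $\xi$. Their low-frequency parts have kernels with uniformly bounded derivatives. Interior elliptic and commutator estimates therefore hold uniformly in $x$ and $r$. By scaling, we also have:

- $\langle\mathcal LW,W\rangle\ge c\|W\|_{H^s}^2$ for $W$ supported in $B_4$;
- off the diagonal, the kernel of $\mathcal L$ is $O(|y-z|^{-d-2s})$ and its gradient is $O(|y-z|^{-d-2s-1})$.

The next lemma combines De Giorgi's iteration with the energy method for compact supports in higher-order equations [Bernis, 1984].

**Lemma A.5.** *For each $c_0>0$ there is $\varepsilon_0>0$, independent of $x$ and $r$, with the following property. Let $0\le W\in H^s$ be supported in $B_4$. Suppose that $\mathcal LW=\rho-g$ in $B_1$, where $\rho$ is a measure with $W\rho\le0$ and $g\ge c_0$. If*
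$$\|W\|_{L^1}+\|W\|_{H^s(B_1)}\le\varepsilon_0,$$
*then $W=0$ on $B_{1/2}$.*

*Proof.* Put $r_i=\frac12+2^{-i-1}$. Choose cutoffs $0\le\eta_i\le1$, supported in $B_{r_i}$ and equal to one on $B_{(r_i+r_{i+1})/2}$, with $|\partial^\alpha\eta_i|\le C_\alpha2^{i|\alpha|}$. Set

$$Y_i=\|\eta_iW\|_{H^s}^2+\int\eta_i^2W.$$

For $i\ge1$, split $W=W'+W''$, where $W'=\eta_{i-1}^2W$ and

$$W''=(1-\eta_0^2)W+\sum_{j=1}^{i-1}(\eta_{j-1}^2-\eta_j^2)W.$$

The $j$-th summand has $L^1$ norm at most $Y_{j-1}$, and its support is at distance at least $c2^{-j}$ from that of $\eta_i$. Hence

$$|\mathcal LW''|\le C\varepsilon_0+\sum_{j=1}^{i-1}C^jY_{j-1}\quad\text{on }\operatorname{supp}\eta_i.\tag{A.14}$$

Suppose that the right side is at most $c_0/2$. Testing the equation with $\eta_i^2W=\eta_i^2W'$ gives

$$\langle\mathcal L(\eta_iW'),\eta_iW'\rangle+\frac{c_0}2\int\eta_i^2W\le\langle[\mathcal L,\eta_i]W',\eta_iW'\rangle\le C^i\|W'\|_{H^{s-1}}\|\eta_iW\|_{H^s}.$$

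Thus $Y_i\le C^i\|W'\|_{H^{s-1}}^2$. Since $L^1\subset H^{-s}$, interpolation with $\tau=1/(2s)$ yields

$$Y_i\le C^i\|W'\|_{H^s}^{2(1-\tau)}\|W'\|_{L^1}^{2\tau}\le C_1^i\,Y_{i-1}^{1+\tau}.$$

Enlarge $C_1$ so that it dominates the constant in (A.14), and fix $B\ge\max(2C_1,C_1^{1/\tau})$. For small $\varepsilon_0$, induction shows both that $Y_i\le Y_0B^{-i}$ and that (A.14) stays below $c_0/2$. Hence $\int_{B_{1/2}}W=0$. ∎

**Proposition A.6.** *There is $\varepsilon>0$ such that $\dim(\theta)\le d-\varepsilon$ for $|m^*|$-a.e. $\theta\notin U$.*

*Proof.* Suppose not. By a finite covering, the statement fails for every $\varepsilon$ within one compact subset of a chart $O$ as in (A.2).

**Step 1: cubes with nearly uniform mass.** We use entropy averages, in the spirit of Hochman and Shmerkin [2012]. Fix an integer $l\ge1$. For $\mu$-a.e. $x$, one has $\mu(B_r(x))\ge r^{d+1/4}$ for all small $r$. So there is a compact set $E$, disjoint from $U$, with $\mu(E)>0$ and

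$$r^{d+1/4}\le\mu(B_r(x))\le r^{d-l^{-2}}\qquad(x\in E,\ r\le r_E).$$

Let $\nu=\mu|_E/\mu(E)$. Write $B^i(x)=B_{2^{-i}}(x)$, and let $D_i(x)$ be the dyadic cube of side $2^{-i}$ containing $x$. Draw $x$ from $\nu$ and $i$ uniformly from $\{1,\dots,N\}$, with $N$ large. Put $p_0=1/(4d+3)$. We estimate the probabilities of three events.

(a) Let $a_i=\log_2\mu(B^i(x))+(d+\frac12)i$. Its increments are at most $d+\frac12$, and $a_N\ge N/4$. So with probability at least $p_0$ we have $a_i=\max_{0\le i'\le i}a_{i'}$. For such $i$,

$$\mu(B_{R2^{-i}}(x))\le CR^{d+1/2}\mu(B^i(x))\qquad(R\ge1).$$

(b) The points with $\nu(D_i(x))<c\,\nu(B^i(x))$ have $\nu$-measure at most $3^dc$. Also $\mu(E\cap B^i(x))/\mu(B^i(x))\to1$ for $\nu$-a.e. $x$. Hence, for a constant $c_d>0$,
$$\mu(E\cap D_i(x))\ge c_d\,\mu(B^i(x))$$
with probability at least $1-p_0/4$.

(c) Let $H_i$ be the binary entropy of $\nu$ on the cubes of level $i$. Then $H_i\ge(d-l^{-2})i-C_E$. Let $\Delta_i(x)\ge0$ be $dl$ minus the entropy of the conditional distribution of $\nu$ among the $2^{dl}$ subcubes of $D_i(x)$ of level $i+l$. We have

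$$\sum_{i=1}^N\int\Delta_i\,d\nu=\sum_{i=1}^N(dl-H_{i+l}+H_i)\le N/l+O(1).$$

Thus $\Delta_i(x)\le8/(p_0l)$ with probability at least $1-p_0/4$. By Pinsker's inequality, the conditional distribution is then within $Cl^{-1/2}$ of the uniform one.

For large $N$, the three events hold together for some $x$ and some $i\ge l$. Let $x_l$ be the center of $D_i(x)$, let $8r_l$ be its side, and put $M_l=\mu(E\cap D_i(x))$. Let $\mu_l$ and $\nu_l$ be the images of $\mu/M_l$ and $\mu|_{E\cap D_i(x)}/M_l$ under $z\mapsto(z-x_l)/r_l$. As $l\to\infty$,

$$\mu_l(B_R)\le CR^{d+1/2}\quad(R\ge1),\qquad \mu_l\ge\nu_l\rightharpoonup8^{-d}\,\mathbf 1_{[-4,4]^d}\,dy.\tag{A.15}$$

Taking $R$ of order $1/r_l$ also shows that $M_l\ge c\,r_l^{d+1/2}$.

**Step 2: the rescaled potential.** Put

$$W_l(y)=\frac{w(x_l+r_ly)}{r_l^3M_l}.$$

In the rescaled form of (A.2), let $p_l$ be the Taylor polynomial at $0$, of degree $d+3$, of the contributions of $S$ and of $\mu_l|_{\{|z|>1\}}$. For $|y|\le c/r_l$, estimates (A.4) and (A.15) give

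$$
\begin{aligned}
|W_l-p_l|(y)&\le C(1+|y|)^3+C|y|^{d+3}\int_{|z|>1}\min\Big(1,\frac{|y|}{|z|}\Big)\frac{d\mu_l(z)}{|z|^d}+C\frac{r_l^{d+1}}{M_l}|y|^{d+4}\\
&\le C(1+|y|)^{d+7/2}.
\end{aligned}
$$

The same decomposition bounds $\nabla(W_l-p_l)$ locally, uniformly in $l$.

The function $W_l$ vanishes on $\operatorname{supp}\nu_l$, and these supports become dense in $[-4,4]^d$. So the coefficients of $p_l$ are bounded, and $W_l\to0$ uniformly on this cube. Moreover $|W_l(y)|\le C(1+|y|)^{d+7/2}$ everywhere. For $|y|>c/r_l$, this last bound follows from the boundedness of $w$.

**Step 3: exact vanishing.** Let $0\le\chi\le1$ be a cutoff supported in $B_4$ and equal to one on $B_3$. With $\mathcal L_l=\mathcal L_{x_l,r_l}$, we have in $B_2$

$$\mathcal L_l(\chi W_l)=\mu_l-g_l,\qquad g_l=\frac{r_l^d}{M_l}\,g(x_l+r_l\,\cdot)+\mathcal L_l\big((1-\chi)W_l\big).$$

The kernel bounds give

$$|\nabla g_l|\le C\frac{r_l^{d+1}}{M_l}+C\int(1+|z|)^{d+7/2}(1+|z|)^{-2d-4}\,dz\le C.$$

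Since $\chi W_l\to0$ uniformly, $\mu_l-g_l\to0$ in distributions on $B_2$. By (A.15) and the gradient bound, the functions $g_l$ are uniformly bounded on $B_2$, and $g_l\ge8^{-d}/2$ on $B_1$ for large $l$.

Finite measures belong to $H^{1-s}$, because $s-1>d/2$. Interior elliptic estimates therefore bound $\chi W_l$ in $H^{s+1}(B_1)$. By interpolation, $\chi W_l\to0$ in $H^s(B_1)$.

Lemma A.5 now shows that $W_l=0$ on $B_{1/2}$ for large $l$. On the corresponding ball, $m^*$ has a smooth density and is therefore carried by $U$. But $\nu_l(B_{1/2})>0$, and $\nu_l$ comes from the complement of $U$. This is a contradiction. ∎

### A.6 Proofs of the results of Section 2.2

*Proof of Theorem 2.* Property 1 is Proposition A.6. By (A.5), up to a null set, the part of the support outside $U$ is the disjoint union of the following sets:

$$\{I_1=\infty\},\qquad\{I_{4j+1}<\infty,\ I_{4j+3}=\infty\}\ \ (j\ge0),\qquad\{I_{4j-1}<\infty,\ I_{4j+1}=\infty\}\ \ (j\ge1).$$

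These conditions do not depend on the chart. On the sets of the first two kinds, Lemma A.1 and Proposition A.4 split $m^*$ into rectifiable measures. By property 1, their dimensions are less than $d$. Define $m_{\rm exc}$ as the restriction of $m^*$ to the sets of the third kind. Property 3 follows from (A.5). ∎

*Proof of Corollary 3.* If $d\equiv2,3\pmod4$, none of the intervals $[4j-1,4j+1]$ meets $(d-1,d)$. So $m_{\rm exc}$ is carried by $\{\dim\le d-1\}$. This set has Hausdorff dimension at most $d-1$, by the density comparison theorem. Each $m_k$ is carried by a set of dimension at most $k\le d-1$. This proves the first assertion.

For the second, let $\bar m$ be the minimizer for $f_0$ in $\mathbb R^r$. Its residual $e=f_0-T\bar m$ is $1$-homogeneous. By (3), the function $V_0(v)=\frac12\mathbb E[e(x')|v\cdot x'|]$ satisfies $|V_0(v)|\le\lambda|v|$.

Write $x'=R\omega$ with $R=|x'|$. Let $\xi$ be an independent standard Gaussian vector in $\mathbb R^r$, and let $\theta=(\theta',\theta'')$ be a unit vector in $\mathbb R^{d+1}$. Conditionally on $x'$, the variable $\theta\cdot x$ has the law of $(R\theta'+|\theta''|\xi)\cdot\omega$. Since $R$ and $\omega$ are independent and $\mathbb ER^2=r$,

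$$\tfrac12\mathbb E\big[e(x')|\theta\cdot x|\big]=\frac1r\,\mathbb E\big[R\,V_0(R\theta'+|\theta''|\xi)\big].$$

We have $\mathbb E\big|R\theta'+|\theta''|\xi\big|^2=r$. By the Cauchy–Schwarz inequality, the right side is at most $\lambda$ in absolute value. Thus $\bar m$ satisfies (3) in the full space, and $m^*=\bar m$. Apply Theorem 2 with $r-1$ in place of $d$. ∎

*Proof of Proposition 4.* Since $LV=u-m^*$ and $\int V\,dm^*\ge0$,

$$c\|V\|_{H^s}^2\le\langle LV,V\rangle\le\int uV\,d\theta\le C\lambda.$$

Hence $w=b-V\to0$ in $H^s(M)$.

Suppose that $u(\theta_0)>0$; the negative case is symmetric. Fix a small ball around $\theta_0$ and a nonnegative cutoff $\chi$ equal to one on a larger ball. By (A.1),

$$L(\chi w)=m^*-\big[u-Lb+L((1-\chi)w)\big].$$

The bracket converges to $u$ uniformly on the small ball. For small $\lambda$, Lemma A.5 at this fixed scale gives $w=0$ on a fixed neighborhood of $\theta_0$. By pseudolocality, $m^*=u-Lb+Lw$ converges to $u$ with all derivatives on a smaller neighborhood. A finite covering proves the second assertion.

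Since $u$ minimizes the risk term, the inequality $\mathscr F(m^*)\le\mathscr F(u\,d\theta)$ gives

$$\int|\Sigma^{-1/2}\theta|\,d|m^*|\le\int|\Sigma^{-1/2}\theta|\,|u|\,d\theta.$$

Together with uniform convergence on compact sets exhausting $\{u\ne0\}$, this proves convergence in total variation. ∎

*Proof of Proposition 5.* The function $Km$ belongs to $C^{2,1}$ and is smooth away from the $\Gamma_i$. The restrictions of $Km$ and $\nabla Km$ to each $\Gamma_i$ are smooth. To see this, flatten $\Gamma_i$ in a chart, substitute $z=y+h$ in the integral, and differentiate along $\Gamma_i$ with $h$ fixed.

Let $\varsigma_i\in\{\pm1\}$ be the sign of $m$ on $\Gamma_i$. Choose a smooth function $S_i$ near $\Gamma_i$ with the same values and gradient on $\Gamma_i$ as $-\varsigma_iKm$. After adding a large multiple of $\operatorname{dist}(\cdot,\Gamma_i)^2$ to $S_i$, the function $w_i=\varsigma_iKm+S_i$ vanishes on $\Gamma_i$ and satisfies $0\le w_i\le b$ nearby.

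Take cutoffs $0\le\chi_i\le1$ with disjoint supports in these neighborhoods, each equal to one near $\Gamma_i$. Put

$$V=\sum_i\varsigma_i\chi_i\,(b-w_i).$$

Then $V$ and $m$ satisfy (3), and $Q=V+Km$ is smooth on $M$. The target $f=T(LQ)$ has this function $Q$, so Proposition 1 gives $m^*=m$. ∎
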